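# A converse to the viscosity approximation theorem: limits of stable iterative methods in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Viscosity methods for equilibrium and fixed point problems converge to the solution of a variational inequality over the solution set. We prove a converse in real Hilbert spaces. Consider a deterministic method that evaluates an unknown nonexpansive mapping $T$, and whose evaluation points converge strongly to a fixed point of $T$ in a given closed convex set whenever there is one. Call the method stable if its limit is unaffected by summable evaluation errors, or if its steps are continuous and its limit is unaffected by finitely many errors. We show that the limit of a stable method depends on $T$ only through the solution set. The selection rules that occur are exactly those that are local and continuous under outer approximation. Every stable method determines a quasimonotone operator whose variational inequality over the $\delta$-neighbourhood of the solution set recovers the limit as $\delta\to0$. In general the neighbourhoods cannot be omitted. Finally, if the given set has dimension at least two, the limit cannot be Hölder continuous of order greater than $1/2$ in the solution set. For order $1/2$ on an infinite-dimensional ball, Halpern's method has the best constant among stable methods.

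**MSC:** Primary 47H09, 47J25; secondary 47J20, 49J40

**Keywords:** viscosity approximation; equilibrium problems; fixed point problems; variational inequalities; selection rules

## 1 Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. For a bifunction $F_1:C\times C\to\mathbb R$, we write $EP(F_1)$ for the solution set of the equilibrium problem

$$x\in C,\qquad F_1(x,y)\ge0,\quad\forall y\in C. \tag{1.1}$$

The fixed point set of a nonexpansive mapping $T:C\to C$ is written $F(T)$. Such sets usually contain many points, and one wants a method that selects a specified one. For instance, given a second nonexpansive mapping $S$, the hierarchical fixed point problem asks for

$$x\in F(T),\qquad\langle x-Sx,y-x\rangle\ge0,\quad\forall y\in F(T). \tag{1.2}$$

Halpern's iteration [1, 2] selects the fixed point nearest to an anchor. It was extended to the viscosity method [3, 4], the hybrid steepest descent method [5], and combinations of the two [6]. In 2014, with (1.1) and (1.2) in view, Bnouhachem, Al-Homidan and Ansari [7] studied the scheme

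$$\begin{aligned}y_n&=\beta_nSx_n+(1-\beta_n)T_{r_n}x_n,\\ x_{n+1}&=P_C\big[\alpha_n\rho U(x_n)+\gamma_nx_n+((1-\gamma_n)I-\alpha_n\mu F)(Ty_n)\big].\end{aligned} \tag{1.3}$$

Here $T_r$ is the resolvent of a monotone bifunction $F_1$, $U$ is Lipschitzian, and $F$ is Lipschitzian and strongly monotone. Under their assumptions on $F_1$ and the parameters, and provided $F(T)\cap EP(F_1)\neq\emptyset$, the iterates converge strongly to the unique $z\in F(T)\cap EP(F_1)$ with

$$\langle(\mu F-\rho U)z,y-z\rangle\ge0,\quad\forall y\in F(T)\cap EP(F_1). \tag{1.4}$$

Much of (1.3) leaves no trace in (1.4). The mapping $S$, the term $\gamma_nx_n$ and the starting point have disappeared, and $T$ enters only through its fixed points. As with the simpler schemes, what remains is a variational inequality. Could a different design select a different kind of point?

In this paper we answer this question for all deterministic methods that share two features with (1.3): the points at which $T$ is evaluated converge strongly to a solution, and the limit is insensitive to errors in the sense of Definition 2.2. We call such methods *stable*. They may use unlimited memory and arbitrary nonlinear operations. We prove the following.

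- The limit of a stable method is a function of the solution set alone. The functions that occur are exactly those satisfying the two conditions of Definition 2.3 (Theorem 3.1).
- Each stable method has a quasimonotone operator, independent of $T$, whose variational inequalities over shrinking neighbourhoods of the solution set determine the limit. If the solution set is strictly convex with nonempty interior, the limit is the unique solution of the variational inequality over the set itself (Theorem 4.1).
- In dimension at least two, the limit is at best $\frac12$-Hölder in the solution set. The lower bound on the constant is sharp on infinite-dimensional balls (Theorem 4.2 and Corollary 4.1).

The closest earlier results known to us are of two kinds. Suzuki [8] and Aoyama and Kimura [9] reduced the convergence of viscosity and hybrid steepest descent methods to that of Halpern's method. Their results compare given schemes, whereas we prescribe no form for the scheme. Neumann [10] showed, in computable analysis, that a nonexpansive mapping describes its fixed point set by negative information in the weak topology. Our condition (O) is in the same spirit. Techniques taken from other sources are credited where they are used.

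## 2 Preliminaries

Fix a nonempty closed convex set $D\subset C$. The cases to keep in mind are $D=C$ and $D=EP(F_1)$. Let $\mathcal K$ be the family of nonempty closed convex subsets of $D$, and let $\mathcal N$ be the set of nonexpansive $T:C\to C$ for which

$$\Omega(T):=F(T)\cap D\ne\emptyset .$$

Then $\Omega(T)\in\mathcal K$, and each $K\in\mathcal K$ equals $\Omega(P_K)$, where $P_K$ is the metric projection. Put $\mathcal N_K=\{T\in\mathcal N:K\subset F(T)\}$.

We write $B(x,r)$ for a closed ball, $X^\delta=\{x\in H:\operatorname{dist}(x,X)\le\delta\}$, and $\|T-R\|_E=\sup_{x\in E}\|Tx-Rx\|$. Two sets *coincide near* $z$ if they have the same intersection with some ball of positive radius about $z$. A weak cluster point is the weak limit of a subsequence.

**Lemma 2.1** [11, 12]

(a) *Every nonexpansive mapping from a subset of $C$ into $C$ extends to a nonexpansive self-mapping of $C$.*

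(b) *If $T:C\to C$ is nonexpansive, $q_n\in C$ and $q_n-Tq_n\to0$, then all weak cluster points of $\{q_n\}$ lie in $F(T)$.*

(c) *The reflection $2P_X-I$ in a nonempty closed convex set $X$ is nonexpansive. So is the proximal mapping of a continuous convex function.*

Part (a) is the Kirszbraun–Valentine theorem followed by composition with $P_C$.

**Definition 2.1** A *method* consists of a point $x_0\in C$ and mappings $\Phi_n:C^{n+1}\to C$, $n\ge0$. Any sequence of *answers* $v_n\in C$ produces a *run*

$$x_{n+1}=\Phi_n(v_0,\dots,v_n).$$

The points $x_n$ are the *queries*, and the numbers $\|v_n-Tx_n\|$ are the *errors* of the run for $T$. The run is *exact* if all errors vanish. The method is *continuous* if every $\Phi_n$ is continuous.

All data other than $T$, such as $D$, $F_1$, $S$, $U$ and $F$, may be built into the $\Phi_n$.

**Definition 2.2** Let $\Lambda$ assign a point $\Lambda(T)\in\Omega(T)$ to each $T\in\mathcal N$. A method is *stable with limit* $\Lambda$ if at least one of the following holds.

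- (S1) For every $T\in\mathcal N$, every run with summable errors converges strongly to $\Lambda(T)$.
- (S2) The method is continuous and, for every $T\in\mathcal N$, every run with finitely many nonzero errors converges strongly to $\Lambda(T)$.

No continuity of $\Lambda$ is assumed.

**Remark 2.1** Scheme (1.3), with queries $y_n$ and $D=EP(F_1)$, satisfies (S2). Its steps are continuous. After the last wrong answer it is the same scheme with a new starting point and shifted parameters, which still satisfy the hypotheses of [7, Theorem 3.1]. Hence $x_n\to z$, and $\|y_n-z\|\le\beta_n\|Sx_n-z\|+\|x_n-z\|\to0$ since $\beta_n\to0$. The same restarting argument applies to Halpern's iteration, with $D=C$.

For $K,L_n\in\mathcal K$, write $L_n\searrow K$ if $K\subset L_n$ for all $n$, the union of the $L_n$ is bounded, and every weak cluster point of every sequence $p_n\in L_n$ lies in $K$. The $L_n$ need not be nested. If $K\in\mathcal K$ is bounded and $\{q_n\}\subset D$ is bounded with all weak cluster points in $K$, then weak compactness gives

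$$\operatorname{co}(K\cup\{q_n\})\searrow K. \tag{2.1}$$

**Definition 2.3** A *rule* is a mapping $\sigma$ on $\mathcal K$ with $\sigma(K)\in K$. It is *admissible* if:

- (L) $\sigma(L)=\sigma(K)$ whenever $K,L\in\mathcal K$ coincide near $\sigma(K)$;
- (O) $\sigma(L_n)\to\sigma(K)$ strongly whenever $L_n\searrow K$.

These conditions imply Nash's independence of irrelevant alternatives [13]. The consequences of that axiom for choice from convex sets are studied in [14].

**Lemma 2.2** *If $\sigma$ is admissible, $K,L\in\mathcal K$ and $\sigma(K)\in L\subset K$, then $\sigma(L)=\sigma(K)$.*

*Proof* Put $z=\sigma(K)$ and $B=B(z,1)$. The set $L_n=K\cap L^{1/n}\cap B$ coincides with $K$ near $z$, so $\sigma(L_n)=z$. Since $L_n\searrow L\cap B$, condition (O) gives $\sigma(L\cap B)=z$. Then (L) gives $\sigma(L)=z$. □

## 3 An iterative method and the characterization of stable limits

We first construct a method for a given admissible rule $\sigma$. Afterwards we show that no other limits are possible.

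**Algorithm 3.1** Fix $c_0\in D$ and a sequence $\{N_j\}$ of positive integers in which each positive integer occurs infinitely often. The algorithm keeps a list $(c_1,\dots,c_m)$ of points of $D$. The length $m$ is called the *depth* and is initially $0$. Stage $k=1,2,\dots$ proceeds as follows.

1. If $m\ge1$, put $B_k=B(c_m,2^{-m})$. If this is the $j$th stage with $m=0$, put $B_k=B(c_0,N_j)$. Set $Q_0=D\cap B_k$.

2. For $i=0,1,\dots$, do the following. If $Q_i=\emptyset$, leave the loop without output. Otherwise query $p_i=\sigma(Q_i)$ exactly $8k^3$ times, let $w_i$ be the mean of the answers, and put $d_i=p_i-w_i$. If $\|d_i\|\le1/k$, leave the loop with output $q_k=p_i$. If not, set
$$Q_{i+1}=\{y\in Q_i:\langle d_i,p_i-y\rangle\ge\tfrac14\|d_i\|^2\}. \tag{3.1}$$

3. The stage *succeeds* if it has an output in the interior of $B_k$. In that case append $q_k$ to the list. Otherwise the stage *fails*, and the last entry of the list, if any, is deleted.

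**Remark 3.1** The rule is applied only to known sets, namely intersections of $D$ with a ball and finitely many half-spaces. Step 2 adapts the shrinking projection method [15], with $\sigma$ in place of a projection. Step 3 resembles backtracking in noisy search [16]. We make no claim of efficiency.

**Lemma 3.1** *Whatever the answers, each stage makes at least one query and terminates.*

*Proof* The set $Q_0$ contains the centre of $B_k$, so a query is made. Suppose that the loop never ends. By weak compactness, $Q=\bigcap_iQ_i$ is nonempty, and $Q_i\searrow Q$. Hence $\{p_i\}$ converges by (O). But $p_{i+1}\in Q_{i+1}$ and (3.1) give $\|p_i-p_{i+1}\|\ge\|d_i\|/4>1/(4k)$, a contradiction. □

**Lemma 3.2** *For $T\in\mathcal N$, every run of Algorithm 3.1 with summable errors converges strongly to $z=\sigma(\Omega(T))$.*

*Proof* From some stage on, the sum of all remaining errors is at most $1$. Thus for large $k$,

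$$\|w_i-Tp_i\|\le e_k:=1/(8k^3).$$

Fix $M>0$, and put $K=\Omega(T)\cap B(z,M)$. By (L), $\sigma(K)=z$. Consider a stage with $B_k\subset B(z,M)$ and with $k\ge2M$ large. For $y\in K$, the inequality $\|Tp_i-y\|\le\|p_i-y\|$ is equivalent to

$$\langle p_i-Tp_i,p_i-y\rangle\ge\tfrac12\|p_i-Tp_i\|^2 .$$

If $\|d_i\|>1/k$, it follows that

$$\langle d_i,p_i-y\rangle\ge\tfrac12(\|d_i\|-e_k)^2-ke_k\ge\big(\tfrac{49}{128}-\tfrac18\big)\|d_i\|^2>\tfrac14\|d_i\|^2 .$$

So all half-spaces used in this stage contain $K$. If the stage has an output, put $L_k=\operatorname{co}(K\cup\{q_k\})$. Then $L_k\cap B_k$ contains $q_k$ and lies in the last set $Q_i$. By Lemma 2.2,

$$q_k=\sigma(L_k\cap B_k). \tag{3.2}$$

Moreover, $\|q_k-Tq_k\|\le1/k+e_k$. Along any infinite set of such stages, Lemma 2.1(b), (2.1) and (O) therefore give

$$\sigma(L_k)\to z. \tag{3.3}$$

We draw two conclusions, valid for all $0<r\le M$.

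(i) *Along any infinite set of successful stages with $B_k\subset B(z,M)$, we have $q_k\to z$.* Indeed, (3.2) and (L) give $q_k=\sigma(L_k)$ at these stages for large $k$.

(ii) *Only finitely many stages with $B(z,r)\subset B_k\subset B(z,M)$ fail.* Indeed, at late stages of this kind $z$ lies in every $Q_i$, so there is an output. By (3.3), $\sigma(L_k)$ is eventually interior to $B_k$. It then equals $q_k$, by Lemma 2.2 and (3.2).

Next we show that the depth tends to infinity. Suppose that its lower limit is $m<\infty$. Then infinitely many stages of depth $m$ succeed with one and the same ball. For $m\ge1$, this holds because $c_m$ is eventually never deleted. For $m=0$, it follows from (ii), applied to $B(c_0,N)$ with an integer $N>\|c_0-z\|$.

By (i), arbitrarily late stages of depth $m$ append a point $c_{m+1}$ with $\|c_{m+1}-z\|\le2^{-m-2}$. For such a point,

$$B(z,2^{-m-2})\subset B(c_{m+1},2^{-m-1})\subset B(z,1).$$

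By (ii), such an entry is never deleted if it is appended late enough. The depth then stays above $m$, a contradiction.

Thus each entry $c_m$ is eventually constant. Since $\|c_{j+1}-c_j\|<2^{-j}$ for $j\ge1$, all sufficiently late balls $B_k$ lie in $B(c_m,2^{1-m})$, for each $m\ge1$. Hence the queries form a Cauchy sequence. Infinitely many stages succeed, and their outputs are queries. By (i), the limit is $z$. □

We turn to necessity. The next lemma shows that the behaviour of a mapping near $K$ can be inserted into any other member of $\mathcal N_K$ by a uniformly small change.

**Lemma 3.3** *Let $K\in\mathcal K$, $T,R\in\mathcal N_K$ and $\varepsilon>0$. There is $T'\in\mathcal N_K$ with $T'=T$ on $C\cap K^\varepsilon$ and $\|T'-R\|_C\le2\varepsilon$.*

*Proof* Write $d(x)=\operatorname{dist}(x,K)$, and put $u(x)=(x-P_Kx)/d(x)$ for $x\notin K$. The reflection $\varphi=2P_{K^\varepsilon}-I$ is the identity on $K^\varepsilon$, and

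$$\varphi(x)=P_Kx+(2\varepsilon-d(x))u(x)\quad\text{if }\varepsilon\le d(x)\le2\varepsilon .$$

The proximal mapping $\psi$ of the function $2\varepsilon d$ satisfies

$$\psi(x)=x-2\varepsilon u(x)\quad\text{if }d(x)\ge2\varepsilon,$$

because $u(x)$ is a subgradient of $d$ at $x-2\varepsilon u(x)$. The displayed values lie on the segment $[P_Kx,x]$. So for $x\in C$ we may define

$$T'x=\begin{cases}T\varphi(x),&d(x)\le2\varepsilon,\\ R\psi(x),&d(x)\ge2\varepsilon.\end{cases}$$

Both formulas give $P_Kx$ when $d(x)=2\varepsilon$. Each is nonexpansive on its region by Lemma 2.1(c). A segment joining the two regions contains a point common to both, so $T'$ is nonexpansive on $C$. Clearly $T'=T$ on $C\cap K^\varepsilon$.

If $d(x)\ge2\varepsilon$, then $\|T'x-Rx\|\le\|\psi(x)-x\|=2\varepsilon$. If $d(x)\le2\varepsilon$, then, since $T$ and $R$ fix $P_Kx$,

$$\|T'x-Rx\|\le\|\varphi(x)-P_Kx\|+\|x-P_Kx\|\le2\varepsilon.\qquad\square$$

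The following lemma is a form of the locking argument from inductive inference [17, 18].

**Lemma 3.4** *Let $\Lambda$ be the limit of a stable method, $K\in\mathcal K$ and $\varepsilon>0$. There are $R\in\mathcal N_K$, a finite set $E\subset C$ and $\delta>0$ such that*

$$T\in\mathcal N_K,\ \ \|T-R\|_E\le\delta\quad\Longrightarrow\quad\|\Lambda(T)-\Lambda(R)\|\le\varepsilon .$$

*Proof* Assume the contrary. Start with $T_1=P_K$, $n_0=0$, $E_0=\emptyset$ and $\delta_0=1$. Given $T_1,\dots,T_k$ and $n_0<\dots<n_{k-1}$, define a run $\{x^k_n\}_n$ as follows.

- Under (S1), answer with $T_j$ for $n_{j-1}\le n<n_j$, $j<k$, and with $T_k$ for $n\ge n_{k-1}$.
- Under (S2), take the exact run for $T_k$.

In both cases $x_n^k\to\Lambda(T_k)$. Choose $n_k>n_{k-1}$ with $\|x^k_{n_k}-\Lambda(T_k)\|<\varepsilon/8$, and put $E_k=E_{k-1}\cup\{x_n^k:n<n_k\}$. Choose

$$0<\delta_k\le\min\{\delta_{k-1}/2,\ 2^{-k}/n_k\}.$$

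Under (S2), require in addition that the exact run $\{x_n\}$ for any $T\in\mathcal N$ with $\|T-T_k\|_{E_k}\le2\delta_k$ satisfies $\|x_{n_k}-x_{n_k}^k\|<\varepsilon/8$. This holds for small $\delta_k$, by induction on $n$, using the continuity of $\Phi_0,\dots,\Phi_{n_k-1}$ and the estimate

$$\|Tx_n-T_kx_n^k\|\le\|x_n-x_n^k\|+2\delta_k,\qquad n<n_k .$$

By our assumption, there is $T_{k+1}\in\mathcal N_K$ with

$$\|T_{k+1}-T_k\|_{E_k}\le\delta_k,\qquad\|\Lambda(T_{k+1})-\Lambda(T_k)\|>\varepsilon .$$

This completes the recursion.

The mappings $T_k$ converge pointwise on $K\cup\bigcup_kE_k$. By Lemma 2.1(a), their limit extends to some $T\in\mathcal N_K$, and $\|T-T_k\|_{E_k}\le2\delta_k$ for all $k$.

Under (S1), let $\{x_n\}$ be the run answered by $T_k$ for $n_{k-1}\le n<n_k$, for every $k$. Its errors for $T$ sum to at most $\sum_k2n_k\delta_k<\infty$, and $x_{n_k}=x^k_{n_k}$. Under (S2), let $\{x_n\}$ be the exact run for $T$. In either case the run must converge. However, $\|x_{n_k}-\Lambda(T_k)\|<\varepsilon/4$, so $\|x_{n_{k+1}}-x_{n_k}\|>\varepsilon/2$ for all $k$. This is a contradiction. □

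**Theorem 3.1** *Let $\Lambda(T)\in\Omega(T)$ be given for each $T\in\mathcal N$. The following are equivalent.*

(a) *$\Lambda$ is the limit of a stable method.*

(b) *There is an admissible rule $\sigma$ with $\Lambda(T)=\sigma(\Omega(T))$ for all $T\in\mathcal N$.*

(c) *$\Lambda$ is the limit of a method satisfying* (S1).

*Proof* Lemmas 3.1 and 3.2 show that (b) implies (c), and (c) implies (a) by definition. Assume (a). For $T,T'\in\mathcal N$ we have

$$T'=T\text{ on a neighbourhood of }\Lambda(T)\text{ in }C\quad\Longrightarrow\quad\Lambda(T')=\Lambda(T), \tag{3.4}$$

because the exact run for $T$ has only finitely many nonzero errors for $T'$.

Fix $K\in\mathcal K$ and $\varepsilon>0$, and take $R,E,\delta$ from Lemma 3.4. Choose $\lambda\in(0,1)$ so small that $R'=(1-\lambda)R+\lambda P_K$ satisfies $\|R'-R\|_E\le\delta/2$. For $q\in C$ and $y\in K$, convexity of the squared norm and the projection inequality give

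$$\|R'q-y\|^2\le\|q-y\|^2-\lambda\operatorname{dist}(q,K)^2 .$$

Therefore $K$ is contained in

$$W=\{y\in H:\|R'q-y\|<\|q-y\|\text{ for all }q\in E\setminus K\}.$$

This set is a finite intersection of open half-spaces, so it is weakly open. It contains no point of $E\setminus K$. We claim that

$$T\in\mathcal N,\ \ K\subset\Omega(T)\subset W\quad\Longrightarrow\quad\|\Lambda(T)-\Lambda(R)\|\le\varepsilon. \tag{3.5}$$

Let $L=\Omega(T)$. By the definition of $W$, the mapping that equals the identity on $L$ and $R'$ on $E\setminus K$ is nonexpansive. Extend it to $R''\in\mathcal N_L$. Then $\|R''-R\|_E\le\delta/2$. Lemma 3.3 gives $T'\in\mathcal N_L\subset\mathcal N_K$ with $T'=T$ on $C\cap L^{\delta/4}$ and $\|T'-R''\|_C\le\delta/2$. By (3.4), $\Lambda(T')=\Lambda(T)$. By Lemma 3.4, $\|\Lambda(T')-\Lambda(R)\|\le\varepsilon$. This proves (3.5).

By (3.5), any two mappings with solution set $K$ have limits within $2\varepsilon$ of each other. Since $\varepsilon$ is arbitrary, $\Lambda(T)=\sigma(\Omega(T))$ for all $T\in\mathcal N$, where $\sigma(K):=\Lambda(P_K)$.

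Suppose that $L_n\searrow K$. Then $L_n\subset W$ for large $n$, since otherwise points of $L_n\setminus W$ would have a weak cluster point outside $W$. By (3.5), $\|\sigma(L_n)-\sigma(K)\|\le2\varepsilon$ for large $n$. This proves (O).

Finally, suppose that $K$ and $L$ coincide near $z=\sigma(K)$. For $x$ near $z$, the point $P_Kx$ is near $z$. It is then a local, and hence global, minimizer of $\|x-\cdot\|$ on $L$. Thus $P_K=P_L$ near $z$, and (3.4) gives (L). □

For one-step recursions, the theorem applies without any reference to errors.

**Corollary 3.1** *Let $\Psi_n:C\times C\to C$ be continuous. Suppose that for each $T\in\mathcal N$ the recursion*

$$x_{n+1}=\Psi_n(x_n,Tx_n),\qquad n\ge N,$$

*converges strongly to a point $\Lambda(T)\in\Omega(T)$ that is the same for all $N\ge0$ and $x_N\in C$. Then $\Lambda(T)=\sigma(\Omega(T))$ for an admissible rule $\sigma$.*

*Proof* With any fixed $x_0$, the recursion defines a method satisfying (S2). □

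## 4 Variational inequalities and sensitivity results

In this section $\Lambda$ is the limit of a stable method and $\sigma$ is its rule. For $x,y\in D$, write $x\succ y$ if $x\ne y$ and $\sigma([x,y])=x$. This relation is not assumed to be transitive. Put

$$J(x)=\{y\in D:\sigma([x,y])\ne x\}.$$

Thus $x\notin J(x)$. If $y\ne x$ and $y\notin J(x)$, then $x\succ y$, and so $x\in J(y)$.

**Lemma 4.1** *Let $x,y\in D$ be distinct and let $y'\in(x,y]$.*

(a) *$y'\in J(x)$ if and only if $y\in J(x)$. In that case $\sigma([x,y])\succ x$.*

(b) *If $y\succ x$, then $y'\succ x$.*

(c) *A point $z$ of $K\in\mathcal K$ equals $\sigma(K)$ if and only if $K\cap J(z)=\emptyset$.*

(d) *Call $\operatorname{co}\{p,q,r\}$ a cyclic triangle if $p\succ q\succ r\succ p$. The intersection of a decreasing sequence of cyclic triangles is not contained in an edge of the first one.*

*Proof* Part (a) follows from (L) and Lemma 2.2.

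For (b), suppose that $w=\sigma([x,y'])\ne y'$. Then $[x,y']$ and $[x,y]$ coincide near $w$. Hence $\sigma([x,y])=w\ne y$, a contradiction.

For (c), Lemma 2.2 gives $\sigma(K)\succ v$ for every other $v\in K$. So $K\cap J(\sigma(K))=\emptyset$, while $\sigma(K)\in K\cap J(v)$ for each such $v$.

For (d), let $\Delta=\operatorname{co}\{p,q,r\}$ be cyclic. If $\sigma(\Delta)\in[p,q]$, then Lemma 2.2 gives first $\sigma(\Delta)=p$ and then $p\succ r$, which is false. The other edges are excluded in the same way. So $\Delta$ is nondegenerate and $\sigma(\Delta)$ lies in its relative interior. If $\Delta'\subset\Delta$ is also cyclic, the two triangles coincide near $\sigma(\Delta')$. Hence $\sigma(\Delta)=\sigma(\Delta')\in\Delta'$, and (d) follows. □

**Lemma 4.2** *Each set $J(x)$ is convex.*

*Proof* Suppose that $y_1,y_2\in J(x)$ and that $y\in(y_1,y_2)$ is not in $J(x)$. Replace each $y_i$ by $\sigma([x,y_i])$. The new segment contains a point $x+s(y-x)$ with $0<s\le1$, and we replace $y$ by that point. By Lemma 4.1(a), we now have $y_1\succ x$, $y_2\succ x$ and $y\notin J(x)$.

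For $0<t\le1$ and any point $v$, write $v(t)=x+t(v-x)$. By Lemma 4.1(b), $y_i(t)\succ x$ for $i=1,2$. Let $w=\sigma([y_1(t),y_2(t)])$, and choose $i$ with $y(t)\in(y_i(t),w]$. Lemma 2.2 gives $w\succ y_i(t)$, so $y(t)\succ y_i(t)$ by Lemma 4.1(b).

If $y=x$, this contradicts $y_i(t)\succ x$. Otherwise,

$$x\succ y(t)\succ y_i(t)\succ x .$$

The same index $i$ occurs along a sequence $t_n\downarrow0$. The corresponding cyclic triangles decrease to $\{x\}$, contrary to Lemma 4.1(d). □

By Lemma 4.1(c), $J(x)$ is empty exactly when $x$ is the point $x^*=\sigma(D)$. Following the construction of normal operators in quasiconvex analysis [19], define $A(x^*)=\{0\}$ and

$$A(x)=\{a\in H:\|a\|=1,\ \langle a,y-x\rangle\le0\ \ \forall y\in J(x)\},\qquad x\in D\setminus\{x^*\}. \tag{4.1}$$

Empty values are allowed. The operator $A$ depends on the method but not on $T$. For a closed convex set $X\subset H$, let $VI(A,X)$ be the set of $w\in D\cap X$ for which some $a\in A(w)$ satisfies

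$$\langle a,y-w\rangle\ge0,\quad\forall y\in X. \tag{4.2}$$

Recall that $A$ is *quasimonotone* if $a\in A(x)$, $b\in A(y)$ and $\langle a,y-x\rangle>0$ imply $\langle b,y-x\rangle\ge0$.

**Theorem 4.1** *For every stable method, the operator* (4.1) *is quasimonotone. For every $T\in\mathcal N$, with $K=\Omega(T)$, the following hold.*

(a) *$VI(A,K^\delta)$ is nonempty for all $\delta>0$, and is a singleton for all but countably many $\delta$.*

(b) *$\sup\{\|w-\Lambda(T)\|:w\in VI(A,K^\delta)\}\to0$ as $\delta\downarrow0$.*

(c) *If $K$ has nonempty interior in $H$, then $\Lambda(T)\in VI(A,K)$. If, in addition, the boundary of $K$ contains no nondegenerate segment, then $VI(A,K)=\{\Lambda(T)\}$.*

*Proof* If $a\in A(x)$, $y\in D$ and $\langle a,y-x\rangle>0$, then $y\notin J(x)$, so $x\in J(y)$. This gives quasimonotonicity.

Let $X$ be any closed convex set meeting $D$, and put $z=\sigma(D\cap X)$.

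*Step 1. If $X$ has nonempty interior, then $z\in VI(A,X)$.* This is clear if $z=x^*$. Otherwise $J(z)$ is nonempty, convex and disjoint from $X$, by Lemmas 4.1(c) and 4.2. The separation theorem gives a unit vector $a$ with

$$\sup_{y\in J(z)}\langle a,y\rangle\le\inf_{y\in X}\langle a,y\rangle .$$

The point $z$ belongs to $X$ and, by Lemma 4.1(a), to the closure of $J(z)$. So both sides equal $\langle a,z\rangle$. Hence $a\in A(z)$ and (4.2) holds at $z$.

*Step 2. If $w\in VI(A,X)$ and $w\ne z$, then $[z,w]$ lies in $VI(A,X)$ and in the boundary of $X$.* Let $a\in A(w)$ satisfy (4.2). Since $z\succ w$, we have $z\in J(w)$. Thus $\|a\|=1$, and (4.1) and (4.2) give $\langle a,z-w\rangle=0$. So $[z,w]$ lies in a supporting hyperplane of $X$.

Take $m\in[z,w)$. If $m=x^*$, it is a solution. Otherwise it suffices to show that $a\in A(m)$. Suppose not. By Lemma 4.1(a), there is $y\succ m$ with $\langle a,y-m\rangle>0$. Put $y_t=m+t(y-m)$ for $0<t\le1$. Then $\langle a,y_t-w\rangle>0$, so $y_t\notin J(w)$. Together with Lemma 4.1(b), this gives

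$$y_t\succ m\succ w\succ y_t .$$

These cyclic triangles decrease to $[m,w]$ as $t\downarrow0$, contrary to Lemma 4.1(d).

*Step 3. If $t_n\to0^+$ and $w_n\in VI(A,X^{t_n})$, then $w_n\to z$.* Suppose, after passing to a subsequence, that $\|w_n-z\|\ge\varepsilon>0$. Put

$$Y=D\cap X\cap B(z,\varepsilon),\qquad Y_n=D\cap X^{t_n}\cap B(z,\varepsilon).$$

Then $Y_n\searrow Y$, so $z_n:=\sigma(Y_n)\to\sigma(Y)=z$. For large $n$, (L) gives $z_n=\sigma(D\cap X^{t_n})$. By Step 2, the segment $[z_n,w_n]$ contains a point $m_n\in VI(A,X^{t_n})$ with $\|m_n-z\|=\varepsilon$.

Let $L_n=\operatorname{co}(Y\cup\{m_n\})$. We claim that $L_n\cap J(m_n)=\emptyset$. This is clear if $m_n=x^*$. Otherwise, let $a_n\in A(m_n)$ be a unit vector as in (4.2). Testing with $y-t_na_n\in X^{t_n}$ gives

$$\langle a_n,y-m_n\rangle\ge t_n>0,\quad\forall y\in Y,$$

and the claim follows from (4.1). Hence $m_n=\sigma(L_n)$ by Lemma 4.1(c). Since $Y\subset L_n\subset Y_n$, condition (O) gives $m_n\to z$, a contradiction.

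Steps 1 and 2 with $X=K$ prove (c), and Step 3 proves (b). Step 1 with $X=K^\delta$ proves existence in (a).

For uniqueness, fix $\varepsilon>0$ and note that $(K^\delta)^t=K^{\delta+t}$. By Step 3, each $\delta>0$ is the left endpoint of an open interval of numbers $s$ with $\operatorname{diam}VI(A,K^s)\le\varepsilon$. The intervals belonging to those $\delta$ with $\operatorname{diam}VI(A,K^\delta)>\varepsilon$ are pairwise disjoint, so there are at most countably many such $\delta$. Taking $\varepsilon=1,\frac12,\frac13,\dots$ completes the proof. □

We next ask how sensitive the limit must be to changes in the solution set. Let $h$ denote the Hausdorff distance. Compact convex subsets of $\mathbb R^d$ admit a Lipschitz selection, the Steiner point [20]. For $d\ge2$, no stable method achieves this regularity.

**Theorem 4.2** *Let $\sigma$ be the rule of a stable method, and let $D$ contain a $d$-dimensional Euclidean ball $G$ of radius $r$, where $2\le d<\infty$. Suppose that, for some $\kappa,\delta_0>0$,*

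$$\|\sigma(K)-\sigma(L)\|^2\le\kappa\,h(K,L) \tag{4.3}$$

*for all segments $K,L\subset G$ with $h(K,L)\le\delta_0$. Then $\kappa\ge2r(1-1/d)$.*

*Proof* Identify $G$ with $B(0,r)\subset\mathbb R^d$. Fix $0<s<r$ and let $G_s$ be the concentric ball of radius $s$. For $x\in G_s$, the convex set $J(x)\cap G$ does not contain $x$. So there is a unit vector $a(x)\in\mathbb R^d$ such that

$$y\in G,\ \ \langle a(x),y-x\rangle>0\quad\Longrightarrow\quad\sigma([x,y])=x. \tag{4.4}$$

Let $\Gamma$ be the closure of the graph of $a(\cdot)$. For $\eta>0$ with $2s\eta<\min\{\delta_0,r-s\}$, consider the compact set

$$Z=\{(x,e)\in G_s\times\mathbb S^{d-1}:|\langle a,e\rangle|\le\eta\text{ for some }a\text{ with }(x,a)\in\Gamma\}.$$

We claim that if $(x,e),(y,e)\in Z$ and $y=x+\ell e$ with $\ell>0$, then $\ell\le\kappa\eta$.

Choose $x_n\to x$ and $y_n\to y$ in $G_s$ with $a(x_n)\to a$ and $a(y_n)\to b$, where $|\langle a,e\rangle|\le\eta$ and $|\langle b,e\rangle|\le\eta$. Take $\eta'>\eta$ with $2s\eta'<\min\{\delta_0,r-s\}$, and put

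$$K_n=[x_n,\ y_n+\ell\eta'a(x_n)],\qquad L_n=[x_n+\ell\eta'a(y_n),\ y_n].$$

Since $\ell\le2s$, these segments lie in $G$, and $h(K_n,L_n)\le\ell\eta'\le\delta_0$. By (4.4), $\sigma(K_n)=x_n$ and $\sigma(L_n)=y_n$ for large $n$. Thus (4.3) gives $\ell^2\le\kappa\ell\eta'$. Letting $\eta'\downarrow\eta$ proves the claim.

Equip $G_s\times\mathbb S^{d-1}$ with the product of Lebesgue measure and the uniform probability measure. Let $\omega_j$ be the volume of the unit ball in $\mathbb R^j$. By the claim, the section of $Z$ at a fixed $e$ meets each line parallel to $e$ in a set of diameter at most $\kappa\eta$. Its volume is therefore at most $\kappa\eta\,\omega_{d-1}s^{d-1}$.

The section at a fixed $x$ contains the band $\{e:|\langle a(x),e\rangle|\le\eta\}$. The measure of this band does not depend on $x$, and as $\eta\to0$ it equals

$$(2\eta+o(\eta))\,\frac{(d-1)\omega_{d-1}}{d\,\omega_d}.$$

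Fubini's theorem now yields

$$\omega_ds^d\,(2\eta+o(\eta))\,\frac{(d-1)\omega_{d-1}}{d\,\omega_d}\le\kappa\eta\,\omega_{d-1}s^{d-1}.$$

Divide by $\eta$, let $\eta\to0$, and then let $s\to r$. □

**Corollary 4.1**

(a) *If $D$ is not contained in a line, no stable method has a rule that is Hölder continuous of order greater than $1/2$ with respect to $h$.*

(b) *Let $H$ be infinite-dimensional and $C=D=B(0,r)$. If the rule of a stable method satisfies* (4.3) *for all sufficiently small $h(K,L)$, then $\kappa\ge2r$. Halpern's method with anchor $0$ satisfies* (4.3) *with $\kappa=2r$ for all $K,L\in\mathcal K$.*

*Proof* In (a), $D$ contains a two-dimensional disc. A Hölder order greater than $1/2$ would give (4.3) with arbitrarily small $\kappa$, by decreasing $\delta_0$.

The lower bound in (b) follows by letting $d\to\infty$. The upper bound is the classical estimate for projections (compare [21]). Halpern's method selects $p=P_K0$ and $q=P_L0$, and

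$$\langle p,p-q\rangle\le\langle p,P_Kq-q\rangle\le r\,h(K,L).$$

Adding the symmetric inequality gives $\|p-q\|^2\le2r\,h(K,L)$. □

## 5 Examples

The first two examples concern the hypotheses of Theorem 3.1. The other two show that the conclusions cannot be strengthened in two natural ways.

**Example 5.1** (Insensitivity to errors is needed) Let $C=D=\mathbb R^2$. Query $x_0=(2,1)$, and use the answer as the anchor of Halpern's iteration. This method is continuous, and its exact run converges to $P_{F(T)}Tx_0$.

Let $K$ be the unit disc and $X=\{(s,t):s\le1\}$. The mappings $P_K$ and $P_KP_X$ both have fixed point set $K$. Their limits are $(2,1)/\sqrt5$ and $(1,1)/\sqrt2$, so the limit is not a function of the solution set.

**Example 5.2** (Convergence of the queries is needed) The centroid, the Chebyshev centre and the Steiner point each select the midpoint of a segment. This violates (L), so no stable method computes any of them unless $D$ is a singleton.

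On $C=D=[0,1]$, however, one can interleave two Halpern sequences with anchors $0$ and $1$ and report their average. The average converges to the midpoint of $F(T)$, even after finitely many errors. The queries cluster at both endpoints.

**Example 5.3** (A discontinuous hierarchical rule) Let $C=D=\mathbb R^2$, $e=(1,0)$ and $g(x)=\|x-e\|+\|x+e\|$. Let $\sigma(K)$ be the point of least norm among the minimizers of $g$ on $K$. Condition (L) holds because local minimizers of convex functions are global.

To check (O), let $L_n\searrow K$ and put $Q=[-e,e]$, the set of global minimizers of $g$.

- If $K\cap Q=\emptyset$, then $g$ has only one minimizer on $K$, since its level curves outside $Q$ are ellipses. Every cluster point of $\sigma(L_n)$ is that minimizer.
- If $K\cap Q\ne\emptyset$, then $\sigma(L_n)=P_{L_n\cap Q}0$. Every cluster point lies in $K\cap Q$ and has norm at most $\|\sigma(K)\|$, so it equals $\sigma(K)$.

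Thus Algorithm 3.1 computes $\sigma$ stably. Yet $\sigma([(0,t),e])$ equals $e$ for $t\ne0$ and equals $0$ for $t=0$. So a stable limit need not be continuous in the Hausdorff distance.

**Example 5.4** (The neighbourhoods in Theorem 4.1 are needed) Let $C=D=\{(s,t):t\ge0\}$, and let $\sigma(K)$ minimize $f(s,t)=s^2+t^2-\sqrt t$ over $K$. The function $f$ is continuous, strictly convex and coercive. As in Example 5.3, $\sigma$ is admissible.

Suppose that some set-valued operator $A'$ satisfied $VI(A',K)=\{\sigma(K)\}$ for every $K\in\mathcal K$. Put $z=(1,0)$. Taking $K=\{z\}$ shows that there is $a\in A'(z)$. Then $z$ must minimize $f$ on

$$K_a=\{y\in D:\langle a,y-z\rangle\ge0\}.$$

The slope of $f$ at $z$ towards any point with $t>0$ is $-\infty$, so $K_a$ contains no such point. This forces the first coordinate of $a$ to vanish. But then $0\in K_a$ and $f(0)<f(z)$, a contradiction.

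## 6 Conclusions

We have determined all limits of deterministic methods for nonexpansive mappings whose queries converge strongly and which are stable in the sense of Definition 2.2. Any modification of (1.3) that keeps these properties has a limit that depends on $T$ only through $F(T)\cap EP(F_1)$. That limit is governed by a quasimonotone variational inequality in the sense of Theorem 4.1, and it is subject to the sensitivity bound of Theorem 4.2. Conversely, every admissible rule is attained, including the discontinuous hierarchical rule of Example 5.3.

Randomized methods, and methods whose queries converge only weakly, are not covered. We have not decided whether every admissible rule is attained by a continuous method, or whether the constant $2r(1-1/d)$ is optimal for finite $d$.
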